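# A SHORT PROOF OF THE KESTEN–SPITZER THEOREM ON CONTROLLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

> A Markov chain on a countable state space is to be steered to a fixed state, accessible from every other, by refusing some of its transitions. Kesten and Spitzer showed that the least expected hitting time is the only finite nonnegative solution of a nonlinear equation, and that it is attained by accepting exactly the transitions which lower this solution. We give a short, self-contained proof. Their a priori estimate comparing two solutions is not needed: Wald's identity and a telescoping sum suffice.

*AMS subject classifications.* Primary 60J10; Secondary 90C40, 93E20.
*Key words and phrases.* Controlled Markov chains, hitting times, Bellman equation, Wald's identity.

Let $P$ be a stochastic matrix on a countable set $S$. Fix a target $0\in S$ and write $S'=S\setminus\{0\}$. Throughout, the target is assumed accessible: every $x\in S'$ is joined to $0$ by a finite path along which $P$ is positive. At each unit of time the chain proposes a move, which a controller may accept or refuse. The problem, posed by Kesten and Spitzer [3], is to make the expected time of arrival at $0$ as small as possible.

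**DEFINITION 1.** A *strategy* $\sigma$ assigns to each $x\in S'$ a set $G(x)$ with $0\in G(x)\subset S\setminus\{x\}$. The controlled process starts at $X_0=x$ and runs until $T=\inf\{n\ge0: X_n=0\}\le\infty$. At each time $n<T$ a *proposal* $Y_n$ is drawn, whose conditional law given the past is $P(X_n,\cdot)$. If $Y_n\in G(X_n)$ then $X_{n+1}=Y_n$, and otherwise $X_{n+1}=X_n$. The *value* of $\sigma$ is the function $h_\sigma(x)=E^x_\sigma[T]$. We call $\sigma$ *optimal* if $h_\sigma\le h_\tau$ on $S$ for every strategy $\tau$.

**DEFINITION 2.** A function $h:S\to[0,\infty)$ with $h(0)=0$ is *regular* if

$$
h(x)=1+\sum_{y\in S'}P(x,y)\,[h(x)\wedge h(y)],\qquad x\in S'. \tag{1}
$$

Including $y=0$ in the sum changes nothing. Since $a-(a\wedge b)=(a-b)^+$, equation (1) is therefore the same as

$$
\sum_{y\in S}P(x,y)\,[h(x)-h(y)]^+=1,\qquad x\in S'. \tag{2}
$$

Think of $h$ as a height. Then (2) says that, wherever the process stands, the next proposal offers a mean descent of exactly one unit.

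The main result of [3] is that every regular function is the optimal value, so that there is only one. The proof there first obtains an optimal strategy, whose existence goes back to Strauch [6]. It then iterates an inequality for $h$ along this strategy, which leaves the remainder $E^x[h(X_n);\,T>n]$. To dispose of the remainder, it shows by induction over level sets that any two regular functions $f\le g$ satisfy $g\le 2f^2$. I know of no other earlier proof for general countable $S$. The uniqueness theorem of Bertsekas ([1], Proposition 5) applies to a class of functions for which such remainders are assumed to tend to zero. Calder and Ettehad ([2], Theorem 2.12) treat (2) by a maximum principle, but on finite graphs.

In the proof below no remainder has to be estimated. To reach $0$ the process must lose all of its height, and it is offered on average one unit of descent per unit of time. The best it can do is to take every descent and never climb.

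Theorems 1 and 2 and Corollary 1 together give the identically numbered results of [3] in full. We begin with existence. The iteration is the one used in [3], except that the finiteness of its limit is read directly from the recursion.

**THEOREM 1.** *A regular function exists.*

**PROOF.** Put $f_0\equiv0$, and define recursively $f_{n+1}(0)=0$ and

$$
f_{n+1}(x)=1+\sum_{y\in S}P(x,y)\,[f_n(x)\wedge f_n(y)],\qquad x\in S'.
$$

By induction $f_n\le f_{n+1}\le n+1$. The limit $h=\lim f_n$ satisfies (1) by monotone convergence, so only its finiteness is in question. For $x\in S'$ and $y\in S$,

$$
P(x,y)[f_n(x)-f_n(y)]\le\sum_{z\in S}P(x,z)[f_n(x)-f_n(z)]^+=1+f_n(x)-f_{n+1}(x)\le1 .
$$

Hence $h(x)\le h(y)+1/P(x,y)$ whenever $P(x,y)>0$. Following a path from $x$ to $0$ gives $h(x)<\infty$. $\square$

**THEOREM 2.** *Let $h$ be any regular function. The strategy $\hat\sigma$ given by $G(x)=\{y\in S: h(y)<h(x)\}$ is optimal, and $h_{\hat\sigma}=h$.*

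These sets do define a strategy, because $h(x)\ge1>h(0)$ for $x\in S'$. Any two optimal strategies have the same value, so the two theorems yield

**COROLLARY 1.** *Exactly one regular function exists. There is an optimal strategy, and every optimal strategy has this function as its value.*

**PROOF OF THEOREM 2.** Fix $x\in S'$ and an arbitrary strategy $\sigma$. Define the descent offered at time $n<T$, and the total descent offered, by

$$
D_n=[h(X_n)-h(Y_n)]^+,\qquad D=\sum_{n<T}D_n .
$$

On $\{T>n\}$ the conditional mean of $D_n$ given $X_0,\dots,X_n$ is $1$, by (2). All terms are nonnegative, so

$$
E^x_\sigma[D]=\sum_{n\ge0}P^x_\sigma[T>n]=h_\sigma(x), \tag{3}
$$

whether this is finite or not. Since $X_{n+1}$ is either $X_n$ or $Y_n$, we also have

$$
h(X_n)-h(X_{n+1})\le D_n,\qquad n<T. \tag{4}
$$

If $h_\sigma(x)<\infty$, then $T<\infty$ almost surely, and summing (4) over $n<T$ gives $h(x)\le D$. Thus $h(x)\le h_\sigma(x)$ by (3). The same is trivially true if $h_\sigma(x)=\infty$.

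Under $\hat\sigma$, equality holds in (4). Every partial sum of $D$ then has the form $h(x)-h(X_m)$, and so is at most $h(x)$. Thus $D\le h(x)$, and $h_{\hat\sigma}(x)\le h(x)$ by (3).

We have shown that $h_{\hat\sigma}\le h\le h_\sigma$ for every $\sigma$, including $\sigma=\hat\sigma$. $\square$

**REMARK 1.** This completes the proof of the Kesten–Spitzer theorem. The proof of Theorem 2 does not use Theorem 1 or the existence of an optimal strategy. It also covers randomized and history-dependent controls. If one conditions on the whole past in deriving (3), the inequality $h\le h_\sigma$ needs only that $Y_n$ has conditional law $P(X_n,\cdot)$ and that $X_{n+1}\in\{X_n,Y_n\}$.

**REMARK 2.** The tools are classical. Equation (3) is Wald's identity [7], with its usual proof. Bounding a hitting time by the mean progress per step is the method of drift analysis, for which see Kötzing and Krejca [4]. Their upper bound (Theorem 5) also gives $h_{\hat\sigma}\le h$. Their lower bound (Theorem 7) requires a bounded mean absolute step, whereas (2) places no restriction on upward steps. Conditions on the downward part of the drift alone occur in the nonergodicity criteria of Sennott, Humblet and Tweedie [5]. What is added here is the observation that Wald's identity should be applied to the descent *offered*, whose mean (2) fixes under every strategy.

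The same computation measures how far a strategy is from being optimal. Let $h$ be the regular function. Say that a *mistake* occurs at time $n<T$ if a proposal with $h(Y_n)<h(X_n)$ is refused, or one with $h(Y_n)>h(X_n)$ is accepted. Let $R$ be the sum of $|h(X_n)-h(Y_n)|$ over all mistakes. The second assertion below is a counterpart of Theorem 3 of [3], where the condition is expressed through $h_\sigma$ instead of $h$.

**THEOREM 3.** *For every strategy $\sigma$ and every $x\in S'$,*

$$
h_\sigma(x)=h(x)+E^x_\sigma[R], \tag{5}
$$

*where both sides may be infinite. In particular, $\sigma$ is optimal if and only if, for all $x\in S'$ and $y\in S$ with $P(x,y)>0$,*

$$
h(y)<h(x)\ \Rightarrow\ y\in G(x),\qquad\quad h(y)>h(x)\ \Rightarrow\ y\notin G(x). \tag{6}
$$

**PROOF.** The right side of (4) exceeds the left by $|h(X_n)-h(Y_n)|$ at a mistake, and equals it otherwise. Summing and using $h\ge0$, we get $D\le h(x)+R$, with equality on $\{T<\infty\}$. If $h_\sigma(x)<\infty$, then (5) follows from (3) and this equality. If $h_\sigma(x)=\infty$, then (3) and the inequality force $E^x_\sigma[R]=\infty$, and (5) holds again.

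Under (6) there are almost surely no mistakes, so $h_\sigma=h$. If (6) fails at a pair $x,y$, then the process started at $x$ makes a mistake at time $0$ with positive probability, so $h_\sigma(x)>h(x)$. $\square$

We close with an example showing why one must count descents and not net progress, and why regular functions are required to be nonnegative. The chain is a special case of Example 2 of [3], and the first phenomenon is essentially Example 8 of [4].

**EXAMPLE 1.** Take $S=\{0,1,2,\dots\}$ and $P(n,0)=P(n,n+1)=\tfrac12$. The regular function equals $2$ on $S'$, and it is the value of the strategy $\sigma$ which accepts every proposal. For real $c$ put $g(0)=0$ and $g(n)=2+c\,2^n$, $n\ge1$. Then

$$
g(n)=1+\tfrac12\,g(n+1),\qquad n\ge1. \tag{7}
$$

Suppose $c>0$. By (7), the mean net decrease of $g(X_n)$ under $\sigma$ is exactly $1$ per step before time $T$, and yet $g>h_\sigma$ on $S'$. The argument of Theorem 2 does not apply to $g$, because the mean descent offered at $n$ is $1+c\,2^{n-1}>1$.

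Suppose $c<0$. Then $g$ decreases on $S'$, so (7) coincides with (1). Without the sign condition, equation (1) therefore has infinitely many solutions.
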